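# Optimal search depth for the restricted Chebyshev greedy algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Chebyshev greedy algorithm that inspects only the first $N_k$ elements of a countable dictionary at step $k$, in a real Banach space with modulus of smoothness of power type. We prove an error bound in which each element of the dictionary is weighted by the waiting time between its inspections. For weakness parameters bounded below and a suitable oscillating depth sequence, the bound gives the worst-case optimal $m$-term rate on a two-parameter scale of classes that contains Temlyakov's classes. In the range where this rate beats linear approximation, the total amount of search also has the least possible order. Finally, we give a necessary and sufficient condition on the depth, weakness and error sequences for convergence in all spaces of a given power type.

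## 1. Introduction

Throughout, $X$ is a real Banach space and $\mathcal D=\{\pm\psi_j\}_{j=1}^\infty$ is a dictionary, that is, $\|\psi_j\|\le1$ and the span of $\mathcal D$ is dense in $X$. Write $\mathcal D(n):=\{\pm\psi_j\}_{j=1}^n$. Except in Remark 3.1 we assume that
$$\rho(u):=\sup_{\|x\|=\|y\|=1}\tfrac12\big(\|x+uy\|+\|x-uy\|\big)-1\le\gamma u^q,\qquad u>0,$$
with $1<q\le2$. The space $\ell_q$ has this property. We put
$$p:=\frac q{q-1},\qquad r:=\frac1p=1-\frac1q,\qquad \kappa:=1+2\gamma .$$

Fix sequences $\tau=\{t_k\}_{k\ge1}$, $\delta=\{\delta_k\}_{k\ge0}$, $\eta=\{\eta_k\}_{k\ge1}$ in $[0,1]$ and a sequence $\mathcal N=\{N_k\}_{k\ge1}$ of positive integers. The Restricted Approximate Weak Chebyshev Greedy Algorithm was introduced by Temlyakov [10].

**RAWCGA.** Start with $f_0:=f$. Step $m\ge1$ has three parts.

1). Take a functional $F_{m-1}$ with $\|F_{m-1}\|\le1$ and $F_{m-1}(f_{m-1})\ge(1-\delta_{m-1})\|f_{m-1}\|$. Take $\varphi_m\in\mathcal D(N_m)$ with
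$$F_{m-1}(\varphi_m)\ge t_m\max_{g\in\mathcal D(N_m)}F_{m-1}(g).$$

2). Let $\Phi_m:=\operatorname{span}\{\varphi_1,\dots,\varphi_m\}$ and $E_m:=d(f,\Phi_m)$. Take $G_m\in\Phi_m$ with $\|f-G_m\|\le(1+\eta_m)E_m$.

3). Put $f_m:=f-G_m$.

The case $\delta=\eta=0$ is the Restricted Weak Chebyshev Greedy Algorithm (RWCGA). Searching all of $\mathcal D$ gives the AWCGA of [9] and the WCGA of [8]. We set $\Phi_0:=\{0\}$, $E_0:=\|f\|$, $\eta_0:=0$ and
$$\beta_k:=(\delta_{k-1}+\eta_{k-1})^{r}.$$
Note that $E_m\le\|f_m\|\le2E_m$. Upper bounds and convergence statements refer to all realizations of the algorithm.

The results of [10] give sufficient conditions, and they require the search to be deep at every late step. We treat arbitrary depth sequences. In Section 2 we show that interlacing shallow and deep searches leads to rates beyond the rate $m^{-r}$ of [10], and we find how many searches of each depth are needed. In Section 3 we replace the convergence conditions of [10] for spaces of power type by a criterion.

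## 2. Rate of convergence

For $b>0$, $0\le s\le b$ and $K>0$ define
$$B^s(n):=\Big\{\sum_{j\le n}c_j\psi_j:\ \sum_{j\le n}j^s|c_j|\le1\Big\},$$
$$\mathcal A_1^{b,s}(K,\mathcal D):=\{f:\ d(f,B^s(n))\le Kn^{-b},\ n=1,2,\dots\}.$$
For $s=0$ this is the class $\mathcal A_1^b(K,\mathcal D)$ of [10]. The following result is our starting point.

**Theorem 2.1** (Temlyakov [10, Theorem 2.4]). *Let $\tau=\{t\}$, $t\in(0,1]$. There are constants $C_1,C_2$ such that, if $N_m\ge C_1m^{r/b}$ for all $m$, the RWCGA satisfies $\|f_m\|\le C_2m^{-r}$ on $\mathcal A_1^{b,0}(K,\mathcal D)$.*

Related estimates for a truncated dictionary in a Hilbert space are in [1]. Randomly changing subdictionaries were considered in [6].

We measure the search made in $m$ steps by
$$P_m(x):=\#\{k\le m:N_k>x\}\quad(x=0,1,\dots),\qquad W_m:=\sum_{k\le m}N_k=\sum_{x\ge0}P_m(x).$$
Thus $W_m$ is the total number of values $F_{k-1}(\psi_j)$ inspected. Put
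$$\alpha:=\max(b,r+s),$$
and, for $b<r+s$,
$$w_m:=\begin{cases}m^2,&s>r,\\ m^2\log(m+1),&s=r,\\ m^{2+(\alpha/b-1)(1-s/r)},&s<r.\end{cases}$$
Let $2^{v(k)}$ be the largest power of $2$ dividing $k$. We consider depth sequences such that, for some $c\in(0,1]$,
$$N_k=\lceil k/16\rceil\quad(k\text{ odd}),\qquad N_k\ge c\min\big(k\,2^{v(k)r/s},\,k^{\alpha/b}\big)\quad(k\text{ even}).\tag{2.1}$$
For $s=0$ the first entry of the minimum is read as $+\infty$.

**Theorem 2.2.** *Assume (2.1), $t_k\ge t>0$ and $\beta_k\le k^{-\alpha}$ for all $k$. (The last condition holds for the RWCGA.) Then for every dictionary and every $f\in\mathcal A_1^{b,s}(K,\mathcal D)$ the RAWCGA satisfies*
$$\|f_m\|\le C(t,\gamma,q,K,b,s,c)\,m^{-\max(b,\,r+s)}.$$
*If $b<r+s$ and the $N_k$ are the smallest integers allowed by (2.1) with $c=1$, then $P_m(x)\le m(m/x)^{s/r}$ for $x\ge m$, $P_m(x)=0$ for $x\ge m^{\alpha/b}$, and $W_m\le C(q,b,s)w_m$.*

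Both the rate and the distribution of depths are best possible.

**Theorem 2.3.** *Let $X=\ell_q$ and $\mathcal Y=\{\pm y_j\}$, where $\{y_j\}$ is the unit vector basis.*

(i) *For each $m$, some $f\in\mathcal A_1^{b,s}(1,\mathcal Y)$ is at distance at least $\frac12 3^{-b}m^{-\alpha}$ from all $m$-term linear combinations of $\mathcal Y$.*

(ii) *Let $b<r+s$ and $R>0$, and let $\mathcal N$ be arbitrary. Suppose that each $f\in\mathcal A_1^{b,s}(1,\mathcal Y)$ has a realization with $\|f_m\|\le Rm^{-\alpha}$. Then*
$$P_m(x)\ge c_1m(m/x)^{s/r}\qquad\text{for } m\le x\le c_1m^{\alpha/b},$$
*and, if $m$ is large, $W_m\ge c_2w_m$. Here $c_1,c_2>0$ depend only on $R,q,b,s$.*

Theorem 2.2 improves the rate of Theorem 2.1 whenever $s>0$ or $b>r$. In the remaining case that rate is optimal. For $s=0$, $b<r$, Corollary 2.1 gives the exact condition on $\mathcal N$ under which it holds. If $s>0$ and $b<r+s$, no nondecreasing depth sequence attains the rate $m^{-\alpha}$ for all dictionaries (Theorem 3.3).

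The existence of approximants with error of order $m^{-\alpha}$ is not new. The order $m^{-b}$ comes from linear approximation. The order $m^{-r-s}$ comes from keeping the beginning of a known expansion of $f$ and sparsifying its tail (compare [11]). The entropy bounds of [7], [4], [5] also give fast greedy rates, for compact dictionaries such as the rescaled system $\{\pm j^{-s}\psi_j\}$, with a search of the whole dictionary at every step. Theorem 2.2 needs neither an expansion of $f$ nor compactness, and for $b<r+s$ it attains the least possible order of search.

We derive Theorem 2.2 from an inequality that holds for any depth sequence. Fix steps $k_1<\dots<k_{2M}\le m$ and write $n_i:=N_{k_i}$. The *waiting time* $L_j$ is the least $L\in\{1,\dots,M\}$ such that any $L$ consecutive terms of $n_1,\dots,n_{2M}$ include a term $\ge j$. If there is no such $L$, put $L_j:=M$.

**Theorem 2.4.** *Suppose that $t_{k_i}\ge t>0$ and $\beta_{k_i}\le\beta$ for all $i$. Let $n=0$, or let $n\ge1$ satisfy*
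$$\#\{i\le M:\ n\le n_i\le l\}\ge l+M/4\quad\text{for some integer } l\ge n.\tag{2.2}$$
*Then for any $f\in X$ and any finite sum $h=\sum_jc_j\psi_j$,*
$$E_m\le\|f-h\|+\frac{8\kappa}{t}\Big(\sum_{j>n}|c_j|\,(L_j/M)^r+\beta\sum_j|c_j|\Big).$$

We need two lemmas. The first is the standard duality between smoothness of $X$ and convexity of $X^*$.

**Lemma 2.1.** *If $F,G\in X^*$ have norm at most one and $\|x\|=1$, then $\|F-G\|\le\kappa\,(2-F(x)-G(x))^r$.*

*Proof.* Put $\sigma:=2-F(x)-G(x)$. For $\|y\|=1$ and $u>0$ we have $F(x+uy)+G(x-uy)\le2+2\rho(u)$. Hence
$$\|F-G\|\le(\sigma+2\rho(u))/u.\tag{2.3}$$
Take $u=\sigma^{1/q}$, or let $u\to0$ if $\sigma=0$. ∎

When $E_k>0$, the Hahn–Banach theorem gives a functional $H_k$ with
$$H_k|_{\Phi_k}=0,\qquad H_k(f)=1,\qquad\|H_k\|=1/E_k.$$
It has the least norm among functionals with the first two properties. Put $a_k:=E_k^{-p}$. This sequence is nondecreasing. Functionals normalized in this way, with a telescoping bound for their increments, were used in Lebesgue spaces by Li and Zhang [5].

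**Lemma 2.2.** *Let $E_m>0$. Then*
$$\|H_l-H_k\|\le2\kappa(a_l-a_k)^r,\qquad0\le k\le l\le m,\tag{2.4}$$
*and for $1\le k\le m$ and $j\le N_k$,*
$$|H_{k-1}(\varphi_k)|\le2\kappa(a_k-a_{k-1})^r,\tag{2.5}$$
$$t_k|H_{k-1}(\psi_j)|\le|H_{k-1}(\varphi_k)|+2\kappa\beta_k/E_{k-1}.\tag{2.6}$$

*Proof.* Let $\phi$ be a best approximant to $f$ from $\Phi_k$ and $x:=(f-\phi)/E_k$. The functionals $E_lH_k$ and $E_lH_l$ have norm at most one and take the value $E_l/E_k$ at $x$. By Lemma 2.1,
$$E_l\|H_l-H_k\|\le\kappa(2-2E_l/E_k)^r\le2\kappa\big(1-(E_l/E_k)^p\big)^r.$$
This is (2.4). Since $H_k(\varphi_k)=0$, (2.5) follows.

Now take $x:=f_{k-1}/\|f_{k-1}\|$. Then $F_{k-1}(x)\ge1-\delta_{k-1}$ and
$$E_{k-1}H_{k-1}(x)=E_{k-1}/\|f_{k-1}\|\ge1-\eta_{k-1}.$$
Lemma 2.1 gives $\|F_{k-1}-E_{k-1}H_{k-1}\|\le\kappa\beta_k$. Together with $t_k|F_{k-1}(\psi_j)|\le F_{k-1}(\varphi_k)$ this yields (2.6). ∎

*Proof of Theorem 2.4.* Assume $E_m>0$. We look for a single functional $H_k$ that is small on all the $\psi_j$ at once. For this we use the covering argument behind the one-sided Hardy–Littlewood maximal inequality.

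Put $u_i:=a_{k_i-1}$. Call $i\le M$ *bad* if
$$u_{i+L}-u_i>4a_mL/M\quad\text{for some }1\le L\le M.$$
Take the least bad $i$ with a corresponding interval $[i,i+L)$, then the least bad index not yet covered, and so on. The resulting intervals are disjoint and cover the bad indices. The corresponding increments of $u$ add up to at most $a_m$. Hence there are fewer than $M/4$ bad indices.

If $n=0$, fix any $i\le M$ that is not bad. If $n\ge1$, consider the indices counted in (2.2). At most $l$ of them have $\varphi_{k_i}\notin\Phi_{k_i-1}$, because these $\varphi_{k_i}$ are linearly independent elements of $\mathcal D(l)$. So we can fix an index $i\le M$ that is not bad and has $n_i\ge n$ and $\varphi_{k_i}\in\Phi_{k_i-1}$.

Put $H:=H_{k_i-1}$. If $n\ge1$, then $H(\varphi_{k_i})=0$, and (2.6) gives
$$E_m|H(\psi_j)|\le2\kappa\beta/t,\qquad j\le n.\tag{2.7}$$
We claim that for every $j$,
$$E_m|H(\psi_j)|\le\frac{8\kappa}t\big((L_j/M)^r+\beta\big).\tag{2.8}$$
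For $L_j=M$ this follows from $E_m\|H\|\le1$. Otherwise there is $i'\in[i,i+L_j)$ with $n_{i'}\ge j$. For $k:=k_{i'}$ we have
$$u_i\le a_{k-1}\le a_k\le u_{i+L_j}\le u_i+4a_mL_j/M.$$
By (2.4), (2.5) and $4^r\le2$, both $\|H-H_{k-1}\|$ and $|H_{k-1}(\varphi_k)|$ are at most $4\kappa(L_j/M)^r/E_m$. Now (2.8) follows from (2.6) and the triangle inequality.

Finally,
$$E_m=E_mH(f)\le\|f-h\|+\sum_j|c_j|\,E_m|H(\psi_j)|.$$
Apply (2.7) for $j\le n$ and (2.8) for $j>n$. ∎

*Proof of Theorem 2.2.* Since $\|f_m\|\le2\|f\|\le2(1+K)$, we may assume $m\ge36$. We apply Theorem 2.4 with
$$M:=\lfloor m/3\rfloor,\quad k_i:=M+i,\quad n:=\lceil M/16\rceil,\quad l:=\lceil M/8\rceil,\quad\beta:=M^{-\alpha}.$$
The interval $(M,2M]$ contains at least $(M-1)/2$ odd integers $k$, and all of them have $n\le N_k\le l$. As $M\ge12$, we have $(M-1)/2\ge l+M/4$. Thus (2.2) holds.

If $b\ge r+s$, take $h\in B^s(n)$ with $\|f-h\|\le Kn^{-b}$. Then $E_m\le Kn^{-b}+8\kappa M^{-b}/t$, as required.

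Let $b<r+s$. Put $N:=\lceil cM^{\alpha/b}\rceil$ and take $h=\sum c_j\psi_j\in B^s(N)$ with $\|f-h\|\le Kc^{-b}M^{-\alpha}$. For $n<j\le N$ let $v\ge1$ be the least integer with $cM2^{vr/s}\ge j$; for $s=0$ this means $v=1$. By (2.1), the integer $N_k$ is at least $j$ for every $k>M$ divisible by $2^v$. Hence $L_j\le2^v$. The minimality of $v$ and the inequality $j>M/16$ give
$$L_j^r\le2^{vr}\le2^r\max\Big(1,\Big(\frac j{cM}\Big)^s\Big)\le2\Big(\frac{16j}{cM}\Big)^s.$$
Therefore
$$\sum_{j>n}|c_j|(L_j/M)^r\le2(16/c)^sM^{-r-s}.$$
Since also $\sum|c_j|\le1$, Theorem 2.4 gives the error bound.

Now consider the minimal sequence, and let $x\ge m$ be an integer. If $k\le m$ and $N_k>x$, then $k$ is even, $m^{\alpha/b}>x$ and $2^{v(k)}>(x/m)^{s/r}$. There are at most $m(m/x)^{s/r}$ such $k$. Consequently
$$W_m\le m^2+\sum_{m\le x<m^{\alpha/b}}m(m/x)^{s/r}\le Cw_m.\qquad∎$$

*Proof of Theorem 2.3.* For integers $1\le\nu\le x$ put
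$$f:=\lambda\sum_{j=x+1}^{x+2\nu}y_j,\qquad\lambda:=\min\big((3x)^{-s}(2\nu)^{-1},\ (3x)^{-b}(2\nu)^{-1/q}\big).$$
Then $f\in B^s(3x)$ and $\|f\|\le(3x)^{-b}$, so $f\in\mathcal A_1^{b,s}(1,\mathcal Y)$. If a linear combination $G$ involves at most $\nu$ of the vectors $y_j$ with $j>x$, then
$$\|f-G\|\ge\lambda\nu^{1/q}\ge c_0\min(x^{-s}\nu^{-r},x^{-b}),\qquad c_0:=\tfrac123^{-b}.\tag{2.9}$$
The choice $x=\nu=m$ proves (i).

For (ii), choose $0<c_1\le(c_0/R)^p$ with $c_0c_1^{-b}>R$. Let $m\le x\le c_1m^{\alpha/b}$ and $\nu:=\max(1,P_m(x))\le x$. Applying (2.9) to $G_m$, we get
$$c_0\min(x^{-s}\nu^{-r},x^{-b})\le Rm^{-\alpha}<c_0x^{-b}.$$
As $s\le b$, this excludes $\nu=1$. It also forces $c_0x^{-s}\nu^{-r}\le Rm^{-r-s}$. Thus $P_m(x)=\nu\ge c_1m(m/x)^{s/r}$. Since $\alpha/b>1$, summation over $x$ gives $W_m\ge c_2w_m$ for large $m$. ∎

**Corollary 2.1.** *Let $0<b<r$ and $\tau=\{t\}$, $t\in(0,1]$. The RWCGA has error $O(m^{-r})$, uniformly on $\mathcal A_1^{b,0}(K,\mathcal D)$, for every $X$ of power type $q$, every $\mathcal D$ and every $K$, if and only if for some $c>0$*
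$$\#\{k\le m:\ N_k\ge cm^{r/b}\}\ge cm\quad\text{for all large }m.$$

*Proof.* Necessity is Theorem 2.3(ii) with $x=\lfloor c_1m^{r/b}\rfloor$. For sufficiency, apply Theorem 2.4 with $n=0$ to $2M$ of the counted steps, where $M=\lfloor cm/2\rfloor$. Take $h$ nearest to $f$ in $B^0(N)$, $N=\lceil cm^{r/b}\rceil$. Then $L_j=1$ for $j\le N$, so $E_m\le KN^{-b}+8\kappa M^{-r}/t$. ∎

**Remark 2.1.** The parameters of the class need not be known exactly. Keep $N_k=\lceil k/16\rceil$ for odd $k$. The choice $N_k=\lceil k^a\rceil$ for even $k$ satisfies (2.1) whenever $\alpha/b\le a$. The choice
$$N_k=\lceil k\,2^{v(k)}/v(k)^2\rceil\qquad(k\text{ even})$$
satisfies (2.1), with some $c$, for all $q$ and all $b\ge s>r$ at once. It has $W_m=O(m^2)$, because at most $m2^{-v}$ integers $k\le m$ have $v(k)=v$.

### Example

Let $\{\psi_j\}$ be the real trigonometric system in its natural order in $L_P$, $2\le P<\infty$, with normalized measure. Here $q=2$. Suppose that
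$$f=\sum_jc_j\psi_j,\qquad\sum_jj^s|c_j|\le1,\qquad s>0.$$
Then $f\in\mathcal A_1^{s,s}(1,\mathcal D)\subset\mathcal A_1^{s,0}(1,\mathcal D)$. For $s<1/2$, Theorem 2.1 gives the error $O(m^{-1/2})$ with $W_m\asymp m^{1+1/(2s)}$. Theorem 2.2 gives the error $O(m^{-1/2-s})$ with the same number of terms and the same order of total search. For $s>1/2$ it gives $O(m^{-1/2-s})$ with $W_m=O(m^2)$.

## 3. Convergence of the RAWCGA

We first recall what is known.

**Theorem 3.1.** (a) (Temlyakov [10, Theorem 3.3]) *The RAWCGA converges if $N_m\to\infty$, $\sum t_m^p=\infty$ and $\delta_m+\eta_m=o(t_m^p)$.*

(b) (Dereventsov [2, Theorem 1]) *The unrestricted AWCGA converges for all spaces of power type $q$, all dictionaries and all $f$ if and only if there is a subsequence of steps $k$ along which $\sum t_k^p=\infty$ and $\delta_{k-1}+\eta_{k-1}=o(t_k^p)$.*

For the restricted algorithm there is a second, combinatorial, reason for convergence. Define
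$$S_n:=\{k:\ N_k\ge n,\ \ n\beta_k<t_k\}.$$

**Theorem 3.2.** *Let $\tau,\delta,\eta,\mathcal N$ be arbitrary sequences as in Section 1. The RAWCGA converges for every $X$ of power type $q$, every $\mathcal D$ and every $f\in X$ if and only if, for each $n\ge1$, at least one of the following holds:*

(A) $\ \sum_{k\in S_n}t_k^p=\infty$;

(B) $\ \#\{k\in S_n:N_k\le l\}\ge l$ *for some integer $l\ge1$.*

The assumptions of Theorem 3.1(a) imply (A) for all $n$; the shift of index is handled by [2, Lemma 1]. As a special case, let $\mathcal N$ be nondecreasing and unbounded, and let all $t_k$ be positive. Then the criterion for the RWCGA reads
$$\sum_kt_k^p=\infty\qquad\text{or}\qquad\sup_k\,(k-N_k)=\infty .$$

*Proof of sufficiency.* Suppose that $E_k\downarrow E>0$. By (2.4), $H_k$ converges in norm to a functional $H$. We have $H(f)=1$ and $H(\varphi_k)=0$ for all $k$. Choose $j$ with $|H(\psi_j)|=:3d>0$, and $k_*$ such that $|H_{k-1}(\psi_j)|\ge2d$ for $k>k_*$. Take
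$$n>\max\big(j,\ N_1,\dots,N_{k_*},\ 2\kappa/(dE)\big).$$
If $k\in S_n$, then $k>k_*$ and $j\le N_k$, so (2.6) gives
$$|H_{k-1}(\varphi_k)|\ge2dt_k-\frac{2\kappa t_k}{nE}\ge dt_k>0 .$$
By (2.5), $\sum_{k\in S_n}t_k^p\le(2\kappa/(dE))^p$. Hence (A) fails.

The same inequality shows that $\varphi_k\notin\Phi_{k-1}$ for $k\in S_n$, so these $\varphi_k$ are linearly independent. For $l\ge n$, those with $N_k\le l$ lie in $\operatorname{span}\mathcal D(l)\cap\ker H$. This space has dimension at most $l-1$, since $H(\psi_j)\ne0$. For $l<n$ there are no such $k$. Hence (B) fails too. ∎

Necessity rests on the next lemma. Its dictionary is modelled on the example of a slowly approximated two-term element in [3]. The use of the errors to reselect an old element follows [2]. The additional task here is to place the elements within the prescribed depths.

**Lemma 3.1.** *Suppose that $\mathcal N$ is unbounded and (B) fails for some $n$. Then there are a dictionary of unit vectors in $\ell_q$, a linear combination $f$ of three of its elements, and a realization of the RAWCGA such that*
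$$\|f_m\|\ge\Big(2+\sum_{k\in S_n,\ k\le m}t_k^p\Big)^{-r}\quad\text{for all }m.$$

*Proof.* The sets $S_n$ decrease, so we may assume $n\ge3$.

*Positions.* Choose $k_0\ge2$ with
$$J:=N_{k_0}>\max(n,N_1,\dots,N_{k_0-1}),$$
so large that $S_n\cap[1,k_0)$ either equals $S_n$ or has at least $n$ elements. Put $T:=\{k_0\}\cup\{k\in S_n:k>k_0\}$ and
$$\Delta(l):=\#\{k\in T:N_k\le l\}-l,\qquad l\ge n-1.$$
Then $\Delta(n-1)=1-n$. For $l\ge J$ we have $\Delta(l)\le-n$. Indeed, in the first case $\Delta(l)=1-l$, and in the second the failure of (B) bounds the count by $(l-1)-n+1$.

Let $j_0-1$ be the largest point at which $\Delta$ attains its maximum. Then $n\le j_0\le J$. The set $T':=\{k\in T:N_k\ge j_0\}$ contains $k_0$, and for $l\ge j_0$,
$$\#\{k\in T':N_k\le l\}=\Delta(l)-\Delta(j_0-1)+l-j_0+1\le l-j_0 .$$
List $T'$ in order of nondecreasing $N_k$ and assign to its members the numbers $j_0+1,j_0+2,\dots$ in turn. This gives an injection $\pi$ with $j_0<\pi(k)\le N_k$. We may assume $\pi(k_0)=J$: assign $J$ to $k_0$ and, if $J$ was assigned to another step, give that step the former value of $\pi(k_0)$. Put $T'':=T'\setminus\{k_0\}$.

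*Dictionary.* Let $\varepsilon:=1/(2n)$ and define
$$\psi_J:=2^{-1/q}(y_{j_0}-y_J),\qquad\psi_{j_0}:=\varepsilon y_J+(1-\varepsilon^q)^{1/q}y_2,$$
$$\psi_{\pi(k)}:=\varepsilon t_ky_J-\big(1-(\varepsilon t_k)^q\big)^{1/q}y_{\pi(k)},\qquad k\in T''.$$
For all other $j$, including $j=1,2$, put $\psi_j:=y_j$. These are unit vectors, and their span contains every $y_j$. The element $f:=y_{j_0}$ lies in the span of $\psi_2,\psi_{j_0},\psi_J$.

We claim that the algorithm may select $\varphi_k=\psi_{\pi(k)}$ for $k\in T'$ and $\varphi_k=y_1$ for all other $k$. Let $y_j^*$ be the coordinate functionals. For $k<k_0$ take $f_k=f$ and $F_k=y_{j_0}^*$. This functional vanishes on every $\psi_j$ except $\psi_J$. So the selections at steps $1,\dots,k_0$ are admissible.

For $k\ge k_0$, the functional of least norm that vanishes on $\Phi_k$ and equals $1$ at $f$ is
$$H_k=y_{j_0}^*+y_J^*+\sum_{i\in T'',\ i\le k}\theta_i\,y_{\pi(i)}^*,\qquad\theta_i:=\frac{\varepsilon t_i}{(1-(\varepsilon t_i)^q)^{1/q}}\le t_i .$$
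Since $\|f_k\|\ge E_k=1/\|H_k\|$, the asserted bound follows once the later selections are shown to be admissible.

*Admissibility at a step $k>k_0$.* We must choose $f_{k-1}$ and $F_{k-1}$. Write $E:=E_{k-1}\le1$ and $F:=EH_{k-1}$. Let $g$ be the residual of the best approximation of $f$ from $\Phi_{k-1}$. Then $F$ norms $g$, and $y_1^*(g)=0$ because $y_1\in\Phi_{k-1}$. Moreover $|F(\psi_j)|\le\varepsilon E$ for all $j$, and $F(\psi_j)=0$ for $j<j_0$.

If $k\in T''$ or $N_k<j_0$, take $f_{k-1}=g$ and $F_{k-1}=F$. In the first case $F(\varphi_k)=t_k\varepsilon E$. In the second case $F$ vanishes on $\mathcal D(N_k)$. In both cases $\varphi_k$ is admissible.

Otherwise $k\notin S_n$ and $N_k\ge n$, so $t_k\le n\beta_k$. Put $u:=\varepsilon t_k\le\beta_k/2$. Since $p\ge2$, we have $\max(\delta_{k-1},\eta_{k-1})\ge2u^p$. Set
$$\lambda:=(1-u^p)^{1/p},\qquad F_{k-1}:=\lambda F+uy_1^* .$$
This functional has norm one, is bounded by $\varepsilon$ on the dictionary, and equals $\varepsilon t_k$ at $y_1$. So it permits $\varphi_k=y_1$. If $\delta_{k-1}\ge2u^p$, take $f_{k-1}=g$; then $F_{k-1}(g)=\lambda E\ge(1-\delta_{k-1})E$. If instead $\eta_{k-1}\ge2u^p$, take $f_{k-1}=g+E(u/\lambda)^{p-1}y_1$; then
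$$F_{k-1}(f_{k-1})=\|f_{k-1}\|=E(1-u^p)^{-1/q}\le(1+2u^p)E\le(1+\eta_{k-1})E .$$
In either case $f-f_{k-1}\in\Phi_{k-1}$, and all requirements of the algorithm are met. ∎

*Proof of necessity in Theorem 3.2.* If $\mathcal N$ is bounded, the algorithm fails for the dictionary $\mathcal Y$ and $f=y_j$ with $j>\max_kN_k$. If $\mathcal N$ is unbounded and both (A) and (B) fail for some $n$, Lemma 3.1 gives $\inf_m\|f_m\|>0$. ∎

**Remark 3.1.** Let $X$ be merely uniformly smooth and $\tau=\{t\}$, $t>0$. Theorem 3.4 of [10] gives convergence when $\delta_k,\eta_k\to0$ and $N_k\to\infty$. It is enough to assume
$$\liminf_{k\to\infty}\,(\delta_{k-1}+\eta_{k-1}+1/N_k)=0;$$
the unrestricted analogue is noted in [2]. Indeed, suppose $E_k\downarrow E>0$. Using (2.3) in the proof of Lemma 2.2, we find that $H_k$ converges in norm to some $H$, and that $F_{k-1}\to EH$ along a subsequence realizing the lower limit. Since $H(\varphi_k)=0$, for each fixed $j$ we eventually have $t|F_{k-1}(\psi_j)|\le F_{k-1}(\varphi_k)\to0$ along this subsequence. Hence $H=0$, which contradicts $H(f)=1$.

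Lemma 3.1 also shows why the depth in (2.1) oscillates.

**Theorem 3.3.** *Consider the RWCGA in $\ell_q$ with any $\tau$, and let $b>0$, $0\le s\le b$. Let $e_m(\mathcal D)$ be the supremum of $\|f_m\|$ over $f\in\mathcal A_1^{b,s}(1,\mathcal D)$ and over all realizations.*

(i) *If $N_k\ge k$ for all large $k$, there are $\mathcal D$ and $c>0$ with $e_m(\mathcal D)\ge cm^{-r}$ for all $m$.*

(ii) *If $\mathcal N$ is nondecreasing, there are $\mathcal D$ and $c>0$ with $e_m(\mathcal D)\ge cm^{-\max(b,r)}$ for infinitely many $m$.*

*Proof.* (i) Let $N_k\ge k$ for $k>k_*\ge1$, and take $n>\max(N_1,\dots,N_{k_*})$. If $k\in S_n$ and $N_k\le l$, then $k_*<k\le l$. So (B) fails, and Lemma 3.1 gives $\|f_m\|\ge(m+2)^{-r}$. For small $\mu>0$ we have $\mu f\in B^s(J)$ and $\|\mu f\|\le J^{-b}$, so $\mu f$ belongs to the class. The realization for $f$ scales to one for $\mu f$.

(ii) By (i), we may assume that $N_m<m$ for infinitely many $m$. For these $m$, monotonicity gives $P_m(m)=0$. Then (2.9) with $x=m$ and $\nu=1$ yields $e_m(\mathcal Y)\ge c_0m^{-b}$. ∎

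## References

1. A. Barron, A. Cohen, W. Dahmen, R. DeVore, *Approximation and learning by greedy algorithms*, Ann. Statist. 36 (2008).
2. A. V. Dereventsov, *On the Approximate Weak Chebyshev Greedy Algorithm in uniformly smooth Banach spaces*, J. Math. Anal. Appl. 436 (2016); arXiv:1505.00232.
3. R. A. DeVore, V. N. Temlyakov, *Some remarks on greedy algorithms*, Adv. Comput. Math. 5 (1996).
4. Y. Li, *A new analysis of empirical interpolation methods and Chebyshev greedy algorithms*, arXiv:2401.13985.
5. Y. Li, G. Zhang, *Sharp convergence rates for Chebyshev greedy algorithm in Sobolev spaces*, arXiv:2612.28766.
6. M. Moussallam, L. Daudet, G. Richard, *Matching pursuits with random sequential subdictionaries*, arXiv:1107.2509.
7. J. W. Siegel, J. Xu, *Optimal convergence rates for the orthogonal greedy algorithm*, arXiv:2106.15000.
8. V. N. Temlyakov, *Greedy algorithms in Banach spaces*, Adv. Comput. Math. 14 (2001).
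9. V. N. Temlyakov, *Greedy-type approximation in Banach spaces and applications*, Constr. Approx. 21 (2005).
10. V. N. Temlyakov, *Greedy algorithms with restricted depth search*, Trudy Mat. Inst. Steklova 248 (2005), 262–274. Theorem numbers refer to the lecture version, *On greedy algorithms with restricted depth search*, CSCAMM, 2005.
11. V. N. Temlyakov, *Constructive sparse trigonometric approximation and other problems for functions with mixed smoothness*, Mat. Sb. 206, no. 11 (2015).
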